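# The Approximability of Green Edge AI Inference: An SNR Law and Two Path-Loss Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative edge inference, running a task at several base stations saves transmit power and costs computation power. Minimizing the total under signal-to-interference-plus-noise ratio (SINR) constraints is a group sparse beamforming problem, and the sparsity-inducing methods used for it give no bound on the power they return. We determine how well it can be solved in polynomial time. Our algorithms meet the prescribed constraints and are compared with the optimum for SINR targets raised by a margin $\varepsilon$. For arbitrary channels with aggregate signal-to-noise ratio $S$, we achieve approximation ratio $O(S/\varepsilon)$, whatever the size of the network. Improving this by more than a factor $O(\log^3(S/\varepsilon))$ is NP-hard. For planar networks with path-loss exponent $\alpha$ and arbitrary bounded fading, we give a complete classification under standard complexity assumptions: a constant ratio is achievable exactly when $\alpha>2$, and an approximation scheme exists exactly when $\alpha>4$. Under Rayleigh fading, the scheme extends to all $\alpha>2$ if a small additional outage is allowed.

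## I. Introduction

Edge servers can execute inference tasks for mobile users (MUs) and return the results over the downlink. Base stations (BSs) that have computed the same result can transmit it jointly, but every copy of a computation consumes power. Yang, Hua, Shi, Wang, Zhang and Letaief [1] modeled this trade-off as a group sparse beamforming (GSBF) problem. They proposed a three-stage method based on a log-sum penalty and proved an $O(1/t)$ stationarity bound for its first stage.

Stationarity for a surrogate does not bound the power consumed, and we show that this method can exceed the optimum by a factor of order $\sqrt N$ with $N$ BSs. This leaves the design question behind [1]: how close to the minimum network power can an efficient algorithm get? Our contributions are as follows.

1. We give a three-stage algorithm with ratio $O(S/\varepsilon)$, where $S$ is the aggregate signal-to-noise ratio (SNR) and $\varepsilon$ is the SINR margin. The ratio is independent of the numbers of BSs, MUs and antennas, and of the computation powers (Theorem 1).

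2. We prove that the dependence on both $S$ and $\varepsilon$ is optimal up to a polylogarithmic factor. In particular, the margin cannot be removed (Theorem 2).

3. We classify planar networks for every path-loss exponent (Theorem 3). Constant ratios begin above $\alpha=2$, where received powers become summable. Approximation schemes begin above $\alpha=4$, where received amplitudes become summable.

4. For Rayleigh fading and any $\alpha>2$, including the value $3.76$ used in [1], we obtain ratio $1+\varepsilon$ with a small additional outage (Theorem 4).

### A. Related Works

Mixed-norm and reweighted methods for BS activation and clustering were developed in [2]–[4]. Liao et al. [5] proved strong NP-hardness of exact BS activation. Cheng et al. [6] used strengthened mixed-integer cone formulations of the perspective type [7], and our relaxation is of this kind. Hong et al. [8] obtained approximation bounds for a different problem, user grouping for virtual beamforming. We know of no earlier size-independent ratio, matching inapproximability bound or approximation scheme for the problem of [1].

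For sparse regression, see [9], [10] for rounding of perspective relaxations. Lin et al. [11] proved a condition-number barrier for sparse least squares under the Small-Set Expansion Hypothesis. These works control one residual, whereas we must satisfy a separate cone constraint for every MU.

Our rounding uses the Metropolis walk and Fisher information argument of Smirnov and Vershynin [12], and the binary rounding of Lovász, Spencer and Vesztergombi [13]. Constant discrepancy for scalar constraints is known from the solution of the Komlós problem by Guo, Fang and Lu [14]. Fisher bounds for barrier densities also appear in Ercan [15], following Akbas and Sra. We need Euclidean block constraints and weighted support costs, so we prove that version in full. Our first reduction borrows the color symmetry used by Feige et al. [16], and our scheme builds on the shifting technique of Hochbaum and Maass [17].

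### B. Organization

Section II states the problem. Sections III and IV give the upper and lower bounds for general channels. Section V treats planar networks, and Section VI concludes. The longer proofs are in the appendices.

### C. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb I(\cdot)$ for an indicator, $x_+=\max(x,0)$ and $[m]=\{1,\dots,m\}$. Cone programs are treated as exactly solvable in polynomial time. ETH is the exponential time hypothesis. We use it in the equivalent form that 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$ [18]. Our lower bounds also apply to randomized algorithms under the randomized versions of the assumptions.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ BSs with $L$ antennas each and $K$ single-antenna MUs. The channel from BS $n$ to MU $k$ is $h_{nk}\in\mathbb C^L$, and the corresponding beamformer is $v_{nk}\in\mathbb C^L$. We absorb the power limits and noise variances into the channels, so both equal one. Call $v$ *admissible* if $\sum_k\|v_{nk}\|^2\le1$ for all $n$. The network power is

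$$P(v)=\sum_nP_n(v),\qquad P_n(v)=\sum_k\Big(a_n\|v_{nk}\|^2+c_{nk}\,\mathbb I(v_{nk}\ne0)\Big).$$

In the notation of [1], $a_n=P_n^{\max}/\eta_n>0$ and $c_{nk}=P^{\mathsf c}_{nk}>0$.

MU $k$ receives stream $l$ with amplitude $y_{kl}(v)=\sum_nh_{nk}^{\mathsf H}v_{nl}$. Put $y_k(v)=(y_{kl}(v))_l$. The *aggregate SNR* is

$$S=\max\Big\{1,\ \max_k\sum_n\|h_{nk}\|^2,\ \max_n\sum_k\|h_{nk}\|^2\Big\}.$$

### B. Problem Formulation and Analysis

We assume SINR targets $\gamma_k\ge1$, as in the experiments of [1]. For $y\in\mathbb C^K$, define

$$I_k(y)=\Big(1+\sum_{l\ne k}|y_l|^2\Big)^{1/2},\qquad \mathcal Y_k(\theta)=\big\{y:\ \Re\, y_k\ge(1+\theta)\sqrt{\gamma_k}\,I_k(y)\big\}.$$

The set $\mathcal Y_k(\theta)$ is convex. MU $k$ is *served with margin $\theta$* if $y_k(v)\in\mathcal Y_k(\theta)$. Let $\mathcal C_\theta$ consist of the admissible $v$ that serve all MUs with margin $\theta$, and set

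$$\mathrm{OPT}_\theta=\min_{v\in\mathcal C_\theta}P(v).$$

The problem of [1] is the case $\theta=0$.

**Definition 1.** Let $0<\varepsilon\le1$. An algorithm has *ratio $\rho$ with margin $\varepsilon$* if, whenever $\mathcal C_\varepsilon\ne\emptyset$, it returns $v\in\mathcal C_0$ with $P(v)\le\rho\,\mathrm{OPT}_\varepsilon$. An *approximation scheme* achieves ratio $1+\varepsilon$ with margin $\varepsilon$ in polynomial time for each fixed $\varepsilon$.

**Lemma 1.** *If $0\le\theta\le1$, $y\in\mathcal Y_k(\theta+3\delta)$ and $\|y'-y\|\le\delta$, then $y'\in\mathcal Y_k(\theta)$.*

*Proof:* The function $I_k$ is 1-Lipschitz and at least one. Hence $\Re\,y'_k-(1+\theta)\sqrt{\gamma_k}I_k(y')\ge3\delta\sqrt{\gamma_k}-\delta-2\delta\sqrt{\gamma_k}\ge0$. ∎

**Proposition 1.** *The three-stage method of [1] can return power at least $\sqrt N\,\mathrm{OPT}_1/5$ when $S=1$, whichever penalty its first stage uses.*

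*Proof:* Take $K=L=\gamma_1=1$, $N=M^2\ge4$, $h_{n1}=1/M$, $a_n=1$ and $c_{n1}=1/N$. The second stage adds tasks until the constraints first become feasible. It therefore selects $M$ BSs, all of which must use full power. Using every BS at amplitude $2/M$ gives margin one and power $5$. ∎

## III. A Perspective Relaxation Based Three-Stage Framework

### A. Rounding Without Dependence on the Network Size

Independent rounding controls the error at a typical MU, but a union bound over all MUs introduces a dependence on $K$. The next lemma avoids it.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $p\in[0,1]^m$, and let $A_1,\dots,A_J$ be real matrices with columns $a_{je}$, $e\in[m]$. Assume that*

- *$\sum_j\|a_{je}\|^2\le1$ for every $e$;*
- *$\sum_ep_e\|a_{je}\|^2\le1$ for every $A_j$ with more than one row.*

*Then there is a random $x\in[0,1]^m$ such that*

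$$\mathbb E\,x_e\le p_e,\qquad \Pr(x_e\ne0)\le2p_e,\qquad \max_j\|A_j(x-p)\|\le C_0\ \text{ always}.$$

*It can be sampled in polynomial time within total variation distance $1/10$.*

*Proof:* See Appendix A. ∎

### B. The Three Stages

**Algorithm 1** uses the parameter $\tau=16C_0^2S/\varepsilon$. We write $e=(n,k)$ for a task.

**Stage 1: Convex relaxation.** Solve the cone program

$$\begin{aligned}P_{\rm rel}=\min_{v,t,z}\ &\sum_{n,k}(a_nt_{nk}+c_{nk}z_{nk})\\ \text{s.t. }\ &\|v_e\|^2\le t_ez_e,\quad 0\le t_e\le z_e\le1\quad\forall e,\\ &\textstyle\sum_kt_{nk}\le1\quad\forall n,\qquad y_k(v)\in\mathcal Y_k(\varepsilon)\quad\forall k.\end{aligned}\tag{1}$$

Taking $z_e=\mathbb I(v_e\neq0)$ and $t_e=\|v_e\|^2$ shows that $P_{\rm rel}\le\mathrm{OPT}_\varepsilon$.

**Stage 2: Task selection.** Call $e$ *light* if $0<\tau z_e\le1$. For light tasks put $p_e=\tau z_e$ and $u_e=v_e/p_e$. Round $p$ to $x$ by Lemma 2, using the matrices listed in Appendix B. Set $\tilde v_e=x_eu_e$ on light tasks and $\tilde v_e=v_e$ on the others.

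**Stage 3: Refinement.** Minimize the transmit power over $\mathcal C_0$, allowing only tasks in the support of $\tilde v$. Return the result if it exists and has network power at most $4\tau P_{\rm rel}$. Otherwise repeat Stage 2.

**Theorem 1.** *Algorithm 1 has ratio $64C_0^2S/\varepsilon$ with margin $\varepsilon$. Its expected running time is polynomial.*

*Proof:* See Appendix B. ∎

## IV. Inapproximability Analysis

A direct reduction from sparse regression lets each MU hear many idle BSs, which inflates $S$. We instead construct linear systems whose sparse solutions partition the coordinates. Different streams then use different solutions, and no shared BS is idle.

**Lemma 3.** *There are absolute constants $c_0,C_1>0$ and an integer $\Delta\ge4$ with the following property. Fix an integer $t\ge2$, and put $r=\lceil C_1\log t\rceil$ and $q=6^r$. A 3-SAT formula can be mapped in polynomial time to a matrix $A\in\{0,\pm1\}^{m\times q\nu}$, where $m=\Delta rq\nu$ and $\nu$ exceeds any prescribed constant. The matrix has at most $12$ nonzeros per row and $2\Delta r$ per column. Moreover:*

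*(i) If the formula is satisfiable, $\ker A$ contains $q$ zero-one vectors $x_1,\dots,x_q$ with disjoint supports of size $\nu$.*

*(ii) Otherwise, every $x\in\mathbb C^{q\nu}$ with at most $2t\nu$ nonzeros and $|\mathbf 1^{\mathsf T}x|\ge\nu/4$ satisfies $\|Ax\|^2\ge c_0\nu/(rt)$.*

*Proof:* See Appendix C. ∎

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Fix a rational $\varepsilon\in(0,1]$ and $S_0\ge10$, with $S_0/\varepsilon$ sufficiently large. On instances with $S\le S_0$, $L=1$ and all $\gamma_k=1$, it is NP-hard to achieve, with margin $\varepsilon$, the ratio*

$$c\,\frac{S_0/\varepsilon}{\log^3(S_0/\varepsilon)}.$$

*Proof:* See Appendix D. ∎

Since $\mathrm{OPT}_0\le\mathrm{OPT}_\varepsilon$, it follows that approximating $\mathrm{OPT}_0$ within any constant is NP-hard even when $S\le10$. A margin is therefore necessary in Theorem 1.

## V. Path-Loss Thresholds in Planar Networks

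### A. The Classification

Assign each node to a site of $\mathbb Z^2$, with at most $D$ BSs and $D$ MUs per site. Distances are measured in the maximum norm, and $d_{nk}$ is the distance from BS $n$ to MU $k$. Rounding real positions to sites changes only constants. Consider all instances satisfying

$$\|h_{nk}\|\le G(1+d_{nk})^{-\alpha/2}.\tag{2}$$

The channels are otherwise arbitrary, as are the positive coefficients $a_n$ and $c_{nk}$.

**Theorem 3.** *Fix $\alpha>0$, $L\ge1$, $D\ge2$ and $G\ge56$.*

*(i) If $\alpha>4$, there is an approximation scheme. For fixed $\varepsilon$, it solves $O(N+K)$ cone programs of bounded size.*

*(ii) If $2<\alpha\le4$, Algorithm 1 has ratio $O(1/\varepsilon)$ with margin $\varepsilon$. There is no approximation scheme unless $\mathrm P=\mathrm{NP}$ (for $\alpha<4$) or ETH fails (for $\alpha=4$).*

*(iii) If $\alpha\le2$, achieving any constant ratio with any margin $\varepsilon\in(0,1]$ is NP-hard.*

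*The algorithmic statements hold for all fixed $D$ and $G$.*

*Proof:* See Appendix F for (i) and Appendix G for (ii) and (iii). ∎

### B. A Local Optimization Algorithm

Optimizing disjoint regions separately can destroy interference cancellation at their borders. We therefore solve overlapping regions and interpolate between their beamformers.

Let $\delta=\varepsilon/21$ and $T=\lceil6/\varepsilon\rceil$, and let $R$ be a power of two supplied by Lemma 4 below. Call BS $n$ *near* MU $k$ if $1+d_{nk}<R$. Let $y^\circ_k(v)$ be the part of $y_k(v)$ contributed by near BSs.

For a shift $o\in\{0,\dots,T-1\}$, put $b_i=(iT+o)R$ for $i\in\mathbb Z$. Let $\varphi_i$ be the trapezoid that rises from $0$ to $1$ on $[b_i,b_i+R]$ and falls back to $0$ on $[b_{i+1},b_{i+1}+R]$. The products $\varphi_i(x_1)\varphi_{i'}(x_2)$ form a partition of unity. We denote them by $\psi_B$, where the *block* $B$ is the set of sites on which $\psi_B>0$. Let $B^+$ be the set of sites at distance less than $R$ from $B$.

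**Algorithm 2** takes an outage budget $b\ge0$, which is zero for Theorem 3(i). It performs the following stages for each shift and returns the cheapest result.

**Stage 1: Local problems.** For each occupied block $B$ and each number $j_B$ of MUs to be dropped, solve

$$\begin{aligned}\min_v\ &\textstyle\sum_{n\in B}P_n(v)\\ \text{s.t. }\ &v\text{ is admissible},\quad v_{nl}=0\text{ unless }n\in B^+\text{ and }d_{nl}<R,\\ &y^\circ_k(v)\in\mathcal Y_k(15\delta)\text{ for all but at most }j_B\text{ MUs }k\in B.\end{aligned}\tag{3}$$

This problem has bounded size. It is solved by enumerating the supports and the dropped MUs.

**Stage 2: Outage allocation.** Use dynamic programming to choose the $j_B$, subject to $\sum_Bj_B\le b$, so that the total value of (3) is smallest. Skip the shift if no choice is feasible. Denote the chosen solutions by $v^B$.

**Stage 3: Interpolation.** Set $v_{nl}=\sum_B\psi_B(n)v^B_{nl}$.

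Two kinds of error arise in the analysis. An *error array* is a $K\times K$ matrix of one of the forms

$$E_{kl}=y_{kl}(v)-y^\circ_{kl}(v),\qquad E_{kl}=\sum_{n\text{ near }k}\big(f_l(n)-f_l(k)\big)h_{nk}^{\mathsf H}v_{nl},\tag{4}$$

where $v$ is admissible and each $f_l:\mathbb Z^2\to[0,1]$ is $(2/R)$-Lipschitz.

In the *Rayleigh model*, condition (2) is replaced by $h_{nk}=g_{nk}\xi_{nk}$. Here the $\xi_{nk}\sim\mathcal{CN}(0,I)$ are independent, and the deterministic gains satisfy $0\le g_{nk}\le G(1+d_{nk})^{-\alpha/2}$.

**Lemma 4.** *In each of the following cases, one can choose $R$ depending only on $\alpha,D,G,L,\delta$ so that the conclusion holds.*

*(i) Under (2) with $\alpha>4$, every row of every error array has norm at most $\delta$.*

*(ii) In the Rayleigh model with $\alpha>2$, with probability at least $1-e^{-N}$, every error array has at most $\delta N$ rows of norm greater than $\delta$.*

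*Proof:* See Appendix E. ∎

### C. Rayleigh Fading

Deep fades can make a large network infeasible, so we allow outage in the benchmark too. Let $\mathrm{OPT}_\varepsilon(j)$ be the least power of an admissible $v$ that serves all but at most $j$ MUs with margin $\varepsilon$.

**Theorem 4.** *Consider the Rayleigh model with fixed $\alpha>2$, $D$, $G$, $L$ and $\varepsilon$. With probability at least $1-e^{-N}$, the following holds for every $j$ with $\mathrm{OPT}_\varepsilon(j)<\infty$. Algorithm 2 with $b=j+2\delta N+\varepsilon K$ runs in polynomial time and returns an admissible $v$ such that*

$$P(v)\le(1+\varepsilon)\,\mathrm{OPT}_\varepsilon(j),$$

*and at most $j+\varepsilon(N+K)$ MUs miss their SINR targets.*

*Proof:* See Appendix F. ∎

When $N=O(K)$, the additional outage is an arbitrarily small fraction of the MUs.

## VI. Conclusion

For general channels, the best polynomial-time ratio for joint task selection and beamforming is $S/\varepsilon$, up to a polylogarithmic factor. In the plane, the achievable guarantee changes at path-loss exponents $2$ and $4$.

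These are complexity results. The constants are large, the enumeration in (3) is expensive for small $\varepsilon$, and we report no simulations. The lower bounds use unequal computation powers. We have not determined whether they persist for equal powers, or whether the additional outage in Theorem 4 can be removed.

## Appendix A: Proof of Lemma 2

**Step 1: Partial signs.** Suppose first that $\sum_j\|a_{je}\|^2\le1$ for all $e$, and that each $A_j$ has either one row or Frobenius norm at most one. We construct a random $\chi\in\{-1,0,1\}^m$ with

$$\mathbb E\chi=0,\qquad\Pr(\chi_e=0)\le\tfrac12,\qquad\|A_j\chi\|\le18.\tag{5}$$

Put $D_j(y)=1-\|A_jy\|^2/81$, and consider the density

$$f(y)\propto e^{-\|y\|^2/8}\prod_j\big(D_j(y)\big)_+^3\qquad(y\in\mathbb R^m).$$

It is even, log-concave and $C^2$.

Let $g$ be the density obtained by omitting the $j$th factor. We claim that

$$\Pr\nolimits_g(\|A_jy\|\le9/2)\ge\tfrac12\Pr\nolimits_g(\|A_jy\|\le9).$$

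If $A_j$ is a nonzero row, then $A_jy$ has an even log-concave density by Prékopa's theorem, which gives the claim. A zero row is trivial. In the remaining case we use the Brascamp–Lieb inequality [19]: multiplying a Gaussian density by a log-concave function does not increase its covariance. Thus $\mathbb E_g\|A_jy\|^2\le4$, and Markov's inequality gives the claim. Consequently,

$$\mathbb E_fD_j^{-2}=\frac{\mathbb E_g(D_j)_+}{\mathbb E_g(D_j)_+^3}\le2(4/3)^3<5.$$

Where $f>0$, differentiation gives

$$-\partial_e^2\log f=\frac14+3\sum_j\left(\frac{2\|a_{je}\|^2}{81D_j}+\frac{4\langle A_jy,a_{je}\rangle^2}{81^2D_j^2}\right)\le\frac14+\frac{12}{81}\sum_j\frac{\|a_{je}\|^2}{D_j^2}.$$

The first two derivatives of $f$ vanish where $f=0$, and $\int\partial_e^2f=0$. Therefore

$$\Big(\int|\partial_ef|\Big)^2\le\int_{f>0}\frac{(\partial_ef)^2}{f}=\mathbb E_f[-\partial_e^2\log f]\le\frac14+\frac{60}{81}<1.$$

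Draw $y$ from $f$. For $e=1,\dots,m$ in turn, propose adding a uniform random sign to coordinate $e$, and accept the proposal $y'$ with probability $\min\{1,f(y')/f(y)\}$. Each step preserves $f$. Its rejection probability is the total variation distance between $f$ and its unit translate in coordinate $e$. This is at most $\frac12\int|\partial_ef|\le\frac12$.

Let $\chi$ be the total displacement. Its law is symmetric because $f$ is even. Both endpoints satisfy $\|A_jy\|<9$, so (5) follows.

**Step 2: Binary digits.** For each $A_j$ with several rows, introduce the auxiliary row $\beta_j=(\|a_{je}\|^2)_e$. These rows add at most one to each squared column norm.

Choose $b$ with $2^b\ge m$ and $b=O(\log 2m)$. Start from $x=p$ rounded down to multiples of $2^{-b}$. This changes each $A_jx$ by at most one.

Run phases $i=b,b-1,\dots,1$. In phase $i$, every unretired coordinate is a multiple of $2^{-i}$. Call it *active* if it is an odd multiple. Perform $2i$ updates $x\leftarrow x+2^{-i}\chi$, where $\chi$ is given by Step 1 on the currently active coordinates. In this application, divide the single and auxiliary rows by $\sqrt2$, and the other matrices by $\sqrt{210\cdot2^i}$. At the end of the phase, retire the coordinates that are still active. They never change again.

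To see that Step 1 applies, we maintain $\beta_jx\le105$. Active coordinates are at least $2^{-i}$, so this invariant bounds the squared Frobenius norm of the active part of $A_j$ by $105\cdot2^i$, as required. In turn, (5) bounds the total change of any single or auxiliary row by

$$18\sqrt2\sum_{i\ge1}2i\,2^{-i}<104.$$

Since $\beta_jx\le1$ initially, the invariant persists by induction. For a matrix with several rows, the total change is at most $18\sqrt{210}\sum_i2i\,2^{-i/2}$. This proves the bound with an absolute $C_0$.

Each coordinate is a martingale in $[0,1]$ with mean at most $p_e$. It is active at the start of phase $i$ with probability at most $2^ip_e$. It then stays active throughout that phase with conditional probability at most $4^{-i}$. Hence it is retired with probability at most $\sum_i2^{-i}p_e\le p_e$. Unretired coordinates end in $\{0,1\}$, and $\Pr(x_e=1)\le p_e$. Thus $\Pr(x_e\ne0)\le2p_e$.

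Finally, each density $f$ is explicit, has second moment at most $4m$, and is within a constant factor of its maximum on the ball of radius $m^{-1/2}$. Such a log-concave density can be sampled in polynomial time to inverse-polynomial total variation error [20]. Only $O(b^2)$ samples are needed. ∎

## Appendix B: Proof of Theorem 1

The constraints of (1) imply, for each light task,

$$p_e\|u_e\|^2\le t_e/\tau,\qquad\|u_e\|^2\le\tau^{-2}.\tag{6}$$

For a light task $e=(n,l)$, put $g_{ke}=h_{nk}^{\mathsf H}u_e$. Then

$$\sum_k|g_{ke}|^2\le\frac S{\tau^2},\qquad\sum_ep_e|g_{ke}|^2\le\sum_n\|h_{nk}\|^2\sum_l\frac{t_{nl}}\tau\le\frac S\tau.\tag{7}$$

Define $B_kx=(\sum_nx_{nl}g_{k,nl})_{l\ne k}$, where sums involving $x$ run over light tasks. Put $I_k=I_k(y_k(v))$ and $w_k=(y_{kl}(v))_{l\ne k}/I_k$, so that $\|w_k\|\le1$. Identifying $\mathbb C$ with $\mathbb R^2$, apply Lemma 2 to the following maps, for all $k$ and $n$:

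$$\sqrt{\frac\tau{4S}}\,B_kx,\qquad\frac\tau{2\sqrt S}\Re\langle w_k,B_kx\rangle,\qquad\frac\tau{2\sqrt S}\Re\sum_nx_{nk}g_{k,nk},\qquad\frac{\tau^2}2\sum_lx_{nl}\|u_{nl}\|^2.$$

By (6) and (7), each family contributes at most $1/4$ to a squared column norm. Only the first family has matrices with several rows, and (7) verifies their extra hypothesis.

Put $\eta=4C_0^2S/\tau=\varepsilon/4$ and $\zeta_k=B_k(x-p)$. Lemma 2 gives $\|\zeta_k\|^2\le\eta$ and $|\Re\langle w_k,\zeta_k\rangle|\le\eta/2$. Since $I_k\ge1$,

$$I_k(y_k(\tilde v))^2=I_k^2+2I_k\Re\langle w_k,\zeta_k\rangle+\|\zeta_k\|^2\le(1+\eta)^2I_k^2.$$

The third family gives

$$\Re\,y_{kk}(\tilde v)\ge(1+4\eta)\sqrt{\gamma_k}I_k-\eta/2\ge(1+\eta)^2\sqrt{\gamma_k}I_k.$$

The fourth family, together with $x_e^2\le x_e$ and (6), gives

$$\sum_l\|\tilde v_{nl}\|^2\le\sum_lt_{nl}+2C_0/\tau^2\le1+\eta.$$

Hence $\hat v=\tilde v/(1+\eta)$ belongs to $\mathcal C_0$.

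Every task satisfies $\mathbb E\|\hat v_e\|^2\le t_e$ and $\Pr(\hat v_e\ne0)\le2\tau z_e$. Thus $\mathbb EP(\hat v)\le2\tau P_{\rm rel}$. Refinement does not increase the power. By Markov's inequality, and allowing for the sampling error, each attempt succeeds with probability at least $2/5$. The output has power at most $4\tau\,\mathrm{OPT}_\varepsilon$. ∎

## Appendix C: Proof of Lemma 3

We use two known theorems.

- For some $\zeta>0$, it is NP-hard to distinguish 3-colorable graphs of bounded degree from those in which every 3-coloring leaves at least a fraction $\zeta$ of the edges monochromatic [16].
- If a two-prover game with six answers per prover has value at most $1-\zeta'$, its $r$-fold parallel repetition has value at most $2^{-c'r}$, where $c'>0$ depends only on $\zeta'$ [21].

**The base game.** Let $Q$ be the edge set of a graph from the first theorem, which we may take to be simple. Disjoint copies make $|Q|$ as large as desired. Identify the six proper colorings of the endpoints of each edge with labels in $[6]$.

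We build a $\Delta$-regular graph $\Gamma$ on $Q$. Each directed arc $g$ carries maps $\pi_g,\pi'_g:[6]\to[6]$, acting on the labels of its tail and head respectively.

- Join two elements of $Q$ that share an endpoint. Both maps read the color of that endpoint.
- Add any missing edges of a bounded-degree expander on $Q$. Both maps are constantly $1$.
- Add at least one loop at each vertex, making the degree $\Delta$. Both maps are the identity.

The verifier sends the two ends of a uniform arc $g$ to the provers. It accepts answers $a,a'$ if $\pi_g(a)=\pi'_g(a')$.

In the colorable case, permuting the three colors gives six labelings $\sigma_1,\dots,\sigma_6$ that satisfy all arcs. They take six distinct values at every element of $Q$.

In the other case, fix two strategies and discard the tail of every violated arc. On the remaining elements, the loops force the strategies to agree, and the labels agree at shared endpoints. They therefore extend to a coloring that is proper on all remaining edges. At least $\zeta|Q|$ elements were discarded, so the value is at most $1-\zeta/\Delta$.

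**The matrix.** Put $\nu=|Q|^r$. Write $x=(x_u)_{u\in Q^r}$ with $x_u\in\mathbb C^{[6]^r}$. For a label map $\pi$, let $\pi^{(i)}$ denote pushforward in coordinate $i$, which sums entries over the fibers of $\pi$. Pushforward preserves the sum of the entries and does not increase the $\ell_1$ norm.

For each $i\in[r]$, $u\in Q^r$ and arc $g$ leaving $u_i$, let $u'$ be obtained by moving $u_i$ along $g$. The vector $Ax$ has the block of $q$ entries

$$\pi_g^{(i)}x_u-\pi_g'^{(i)}x_{u'}.\tag{8}$$

This gives the stated dimensions and sparsity bounds.

For (i), index the vectors by $l\in[6]^r$. Let block $u$ of the $l$th vector be the indicator of $(\sigma_{l_1}(u_1),\dots,\sigma_{l_r}(u_r))$. These vectors have disjoint supports and make (8) vanish.

**Soundness.** Scale $x$ so that $s(u)=\sum_ax_u(a)$ has mean one over $u$. Put $\beta=\|Ax\|_1/(\Delta\nu)$. This is the sum over $i$ of the mean $\ell_1$ norm of (8).

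Apply edge expansion to the level sets of real and imaginary parts. This gives an absolute $C$ such that $\mathbb E|f-\mathbb Ef|\le C\,\mathbb E_{\rm arc}|f(\text{tail})-f(\text{head})|$ for all $f:Q\to\mathbb C$. Let $\mathbb E_i$ average over coordinate $i$. Telescoping gives

$$\mathbb E|s-1|\le\sum_i\mathbb E|s-\mathbb E_is|\le C\beta.$$

Now draw independent uniform arcs $g_1,\dots,g_r$, with tuple of tails $u$ and tuple of heads $u'$. Let $\mu$ be the pushforward of $x_u$ by all the $\pi_{g_i}$. Define $\mu'$ likewise from $x_{u'}$ and the $\pi'_{g_i}$. Pass from $u$ to $u'$ one coordinate at a time. By regularity, the $i$th difference is a pushforward of a uniformly chosen block (8) with index $i$. Hence $\mathbb E\|\mu-\mu'\|_1\le\beta$.

Suppose that $\beta<\beta_0:=1/(8C+8)$. By Markov's inequality, the following all hold with probability at least $1/2$:

- both $x_u$ and $x_{u'}$ have at most $16t$ nonzeros;
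- $|s(u)|>1/2$;
- $\|\mu-\mu'\|_1<1/2$.

On this event $\|\mu\|_1>1/2$, so the supports of $\mu$ and $\mu'$ meet. The supports of $x_u$ and $x_{u'}$ therefore contain an accepted pair of answers. Provers who answer uniformly from these supports win the repeated game with probability at least $1/(512t^2)$. This contradicts parallel repetition when $C_1$ is large enough.

Thus $\beta\ge\beta_0$. Undoing the scaling gives $\|Ax\|_1\ge\beta_0\Delta\nu/4$. Since $Ax$ has at most $4\Delta rt\nu$ nonzeros, the Cauchy–Schwarz inequality proves (ii). ∎

## Appendix D: Proof of Theorem 2

Take $A$ from Lemma 3 and a parameter $\lambda>0$. There are $q$ *main* MUs, one *row guard* MU for each row of $A$, and one *balance guard* MU. There are three kinds of BS, and all unspecified gains are zero.

- Each column of $A$ has a *shared* BS, eligible for all main MUs. Its gains to the row guards form the corresponding column of $\lambda A$. Its gain to the balance guard is $8/\nu$.
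- Each main MU has $\nu$ *source* BSs, eligible only for that MU. Each has gain $2/\nu$ to that MU and $-8/\nu$ to the balance guard.
- Each guard has a *private* BS with gain $1+\varepsilon$, eligible only for that guard.

At shared and source BSs, $a_n$ and the eligible $c_{nk}$ equal one. At private BSs they equal the reciprocal of the number of guards. Each ineligible task costs more than the power threshold considered below.

Suppose the formula is satisfiable. Send main stream $l$ with vector $x_l$ on the shared BSs and amplitude one on its sources. Let each private BS send amplitude one. The supports of the $x_l$ are disjoint, so this is admissible. No MU receives interference. Hence $\mathrm{OPT}_\varepsilon\le4q\nu+2\le5q\nu$.

Suppose instead that the formula is unsatisfiable and that some $v\in\mathcal C_0$ has $P(v)\le tq\nu$. Only eligible tasks are used. Each guard therefore receives interference power at most $(1+\varepsilon)^2-1\le3\varepsilon$.

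Let $x_l$ now denote the shared part of stream $l$, and let $s_l$ be its mean source amplitude. Main MU $l$ forces $|s_l|\ge1/2$. The balance guard forces $8|\mathbf 1^{\mathsf T}x_l/\nu-s_l|\le\sqrt3$. Hence $|\mathbf 1^{\mathsf T}x_l|\ge\nu/4$.

At least half of the $x_l$ have at most $2t\nu$ nonzeros. Summing interference over the row guards and using Lemma 3(ii), we get

$$\lambda^2\,\frac q2\,\frac{c_0\nu}{rt}\le3\varepsilon\Delta rq\nu.$$

This is false for a rational $\lambda$ with $7\le c_0\lambda^2/(\Delta\varepsilon r^2t)\le8$. An algorithm with ratio $t/5$ would therefore decide satisfiability.

For large $\nu$, the listed gains give $S\le5+12\Delta r\lambda^2\le5+C\varepsilon t\log^3t$. Choosing $t$ to be a sufficiently small constant multiple of $(S_0/\varepsilon)/\log^3(S_0/\varepsilon)$ ensures $S\le S_0$. ∎

## Appendix E: Proof of Lemma 4

(i) By the triangle inequality and admissibility, row $k$ of either array in (4) has norm at most

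$$2\sum_n\|h_{nk}\|\min\Big\{1,\frac{1+d_{nk}}R\Big\}\le16DG\sum_{j\ge1}j^{1-\alpha/2}\min\{1,j/R\}.$$

For $\alpha>4$, this tends to zero as $R\to\infty$.

(ii) Here $C$ denotes constants depending only on $\alpha,D,G,L$. Shell $i\ge0$ consists of the pairs with $2^i\le1+d_{nk}<2^{i+1}$. Tile $\mathbb Z^2$ by squares $U$ of side $2^i$, and let $N_{i,U}$ count the BSs within distance $2^{i+1}$ of $U$. Let $H_{i,U}$ be the channel matrix from these BSs to the MUs in $U$, with entries outside shell $i$ set to zero. Define

$$\beta_i^2=\sum_UN_{i,U}\|H_{i,U}\|^2,\qquad\Omega=8\sum_i\min\{1,2^i/R\}\,\beta_i.$$

Every error array has Frobenius norm at most $\Omega$. Indeed, an admissible $v$ restricted to $N_{i,U}$ BSs has Frobenius norm at most $N_{i,U}^{1/2}$. So shell $i$ contributes at most $\beta_i$ to the first array in (4), and it contributes only if $2^i\ge R$.

For the second array, only shells with $2^i<R$ occur. Choose a site $z\in U$ and write

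$$f_l(n)-f_l(k)=\big(f_l(n)-f_l(z)\big)-\big(f_l(k)-f_l(z)\big).$$

The first term rescales the entries of $v$ by at most $6\cdot2^i/R$. The second rescales the entries of $H_{i,U}v$ by at most $2\cdot2^i/R$. The shell therefore contributes at most $8(2^i/R)\beta_i$.

A $p\times p'$ matrix with independent centered Gaussian entries of variance at most $\sigma^2$ has expected squared operator norm $O(\sigma^2(p+p'))$ [22]. Thus $\mathbb E\|H_{i,U}\|^2\le C2^{i(2-\alpha)}$. Also, $\sum_UN_{i,U}\le CN$ and $N_{i,U}\le C4^i$. It follows that

$$\mathbb E\beta_i\le C2^{i(1-\alpha/2)}\sqrt N,\qquad\beta_i\le C2^{i(1-\alpha/2)}\|\xi\|.$$

Put $\omega(R)=\sum_i\min\{1,2^i/R\}2^{i(1-\alpha/2)}$. Then $\Omega$ is a seminorm of $\xi$ with mean at most $C\omega(R)\sqrt N$ and Lipschitz constant at most $C\omega(R)$. Gaussian concentration gives $\Omega\le C\omega(R)\sqrt N$ with probability at least $1-e^{-N}$.

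For $\alpha>2$ we have $\omega(R)\to0$. Choose $R$ so that this bound implies $\Omega^2\le\delta^3N$. Then at most $\delta N$ rows can have norm greater than $\delta$. ∎

## Appendix F: Proofs of Theorem 3(i) and Theorem 4

Let $Z=0$ and $j=0$ for Theorem 3(i). For Theorem 4, let $Z=\delta N$ and work on the event of Lemma 4(ii). In both cases, each error array has at most $Z$ rows of norm greater than $\delta$. Let $v^*$ attain $\mathrm{OPT}_\varepsilon(j)$.

**Localization.** Put $f_l(x)=(1-\operatorname{dist}(x,l)/R)_+$ and $\bar v_{nl}=f_l(n)v^*_{nl}$. Then $\bar v$ is admissible and $P(\bar v)\le P(v^*)$.

Replacing $y_k(v^*)$ by $y^\circ_k(v^*)$ introduces one error array. Multiplying coordinate $l$ by $f_l(k)$ preserves each $\mathcal Y_k(\theta)$, because $f_k(k)=1$ and $0\le f_l\le1$. The resulting vector differs from $y^\circ_k(\bar v)$ by a row of a second error array. Since $\varepsilon=21\delta$, Lemma 1 gives

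$$y^\circ_k(\bar v)\in\mathcal Y_k(15\delta)\qquad(k\notin X)$$

for a set $X$ of at most $j+2Z$ MUs. Every BS near an MU of $B$ lies in $B^+$. Hence $\bar v$ restricted to $B^+$ is feasible in (3) with $j_B=|X\cap B|$.

**Choice of shift.** Let $M(x)\le4$ count the blocks containing site $x$. Each coordinate of $x$ lies strictly inside a ramp for at most one shift. So the average of $M(x)-1$ over shifts is at most $3/T\le\varepsilon/2$. Some shift therefore satisfies

$$\frac{\sum_n(M(n)-1)P_n(\bar v)}{P(\bar v)}+\frac{\sum_k(M(k)-1)}K\le\varepsilon,$$

where the first term is omitted if $\bar v=0$.

For this shift, $\sum_B|X\cap B|\le|X|+\varepsilon K$, and the sum is zero when $X=\emptyset$. It is thus at most $b$ in both theorems. Consequently, Stage 2 finds solutions of total value at most

$$\sum_nM(n)P_n(\bar v)\le(1+\varepsilon)P(v^*).$$

**Interpolation.** The rest of the argument applies to every shift that is not skipped. At each BS, the output is a convex combination of admissible beamformers, so it is admissible. Transmit power is convex, and the output support at BS $n$ lies in the union of the supports of the $v^B$ with $n\in B$. Hence

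$$P(v)\le\sum_B\sum_{n\in B}P_n(v^B).$$

This proves the power bounds.

If no block containing MU $k$ drops it, convexity gives $\sum_B\psi_B(k)y^\circ_k(v^B)\in\mathcal Y_k(15\delta)$. Subtracting this vector from $y^\circ_k(v)$ leaves the entries

$$\sum_B\ \sum_{n\text{ near }k}\big(\psi_B(n)-\psi_B(k)\big)h_{nk}^{\mathsf H}v^B_{nl}.\tag{9}$$

Divide the blocks into four classes by the parities of $(i,i')$. Within a class the sets $B^+$ are disjoint, since $T\ge6$. The sum of the $v^B$ over a class is thus admissible, and the sum of the $\psi_B$ is $(2/R)$-Lipschitz.

If $n$ is near $k$ and $n\notin B^+$, then $\psi_B(n)=\psi_B(k)=0$. So the contribution of a class to (9) is exactly the second array in (4) formed from these two sums. Restoring the far channels adds a fifth error array.

Outside at most $5Z$ rows, the total error is at most $5\delta$. By Lemma 1, all but at most $b+5Z$ MUs meet their targets. This number is zero in Theorem 3(i). In Theorem 4 it is $j+7\delta N+\varepsilon K\le j+\varepsilon(N+K)$.

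There are $T$ shifts and $O(N+K)$ occupied blocks per shift. Each block needs a bounded number of cone programs of bounded size, and the dynamic program is polynomial. ∎

## Appendix G: Proofs of Theorem 3(ii) and (iii)

### A. Exponents $2<\alpha\le4$

Condition (2) gives $S\le\max\{1,\ 8DG^2\sum_jj^{1-\alpha}\}$, so Theorem 1 proves the upper bound.

For the lower bound, we use Dinur's theorem [23]. A 3-SAT formula with $s_0$ clauses can be mapped in polynomial time to one with $s=s_0\operatorname{polylog}s_0$ clauses. Satisfiability is preserved, and in the unsatisfiable case every assignment violates at least $\zeta s$ clauses, for an absolute $\zeta>0$.

Form a graph $(V,E)$ with a triangle for each clause and an edge between each pair of contradictory literals. It has $3s$ vertices. Its minimum vertex cover has size $2s$ in the satisfiable case and at least $(2+\zeta)s$ otherwise.

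**Variables carried by distant BSs.** Put $\nu=|V|+1$. Take $W\in\{\pm1\}^{\nu\times m}$ whose uniformly random column has four-wise independent unbiased entries. Such a matrix can be constructed with $m$ polynomial in $\nu$ [24]. By repeating columns, assume $m\ge|V|+|E|+1$.

For $y\in\mathbb R^\nu$, let $Y$ be the inner product of $y$ with a random column. Then $\mathbb EY^2=\|y\|^2$ and $\mathbb EY^4\le3\|y\|^4$. Hölder's inequality gives $\mathbb E|Y|\ge\|y\|/\sqrt3$. The quantity $\mathbb E|Y|$ is the support function of the convex set $\{Ww/m:\|w\|_\infty\le1\}$. This set therefore contains the ball of radius $1/\sqrt3$.

Create $J=\lceil\sqrt{3\nu}\rceil$ banks of BSs, all eligible only for a main MU $0$. Bank $j$ has $M_j$ BSs, divided equally among the columns of $W$. Writing $W_n$ for the column assigned to BS $n$, define

$$x=(x_0,(x_i)_{i\in V})=\sum_{j=1}^J\frac1{M_j}\sum_{n\in\text{bank }j}W_nv_{n0}.$$

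Every $x\in\{0,1\}^\nu$ is realized by admissible amplitudes, because each bank can supply $x/J$. We say that an MU *hears* $a^{\mathsf T}x$ if its gain from BS $n$ in bank $j$ is $a^{\mathsf T}W_n/M_j$.

**The MUs.** All targets equal one.

- MU $0$ hears $1.05\,x_0$.
- Each edge $ii'$ has an MU that hears $2x_i+2x_{i'}-3x_0$. It has a private BS with gain $3/2$.
- Each vertex $i$ has an MU that hears $3x_i$. It has a private BS with gain $3/2$, and a second private BS with gain $2$ and computation power one.

Private BSs are eligible only for their own MU and have zero gain to all others. All $a_n$, and all other eligible computation powers, equal $1/(2N)$. Ineligible tasks cost $3s$.

Given a vertex cover, realize its indicator with $x_0=1$. Use all first private BSs, and the second private BSs of the cover, at full power. All MUs have margin $1/20$, since $1.05\sqrt2<3/2$ and $1.05\sqrt{10}<7/2$. Thus $\mathrm{OPT}_{1/20}\le2s+1$ in the satisfiable case.

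Conversely, consider $v\in\mathcal C_0$ using only eligible tasks. Then $|x_0|\ge1/1.05$, and every edge satisfies $|2x_i+2x_{i'}-3x_0|\le\sqrt5/2$. Hence $\max\{|x_i|,|x_{i'}|\}>0.4$. A vertex MU that does not use its second BS has $|x_i|\le\sqrt5/6<0.4$. The vertices that do use it therefore form a cover, and $P(v)\ge(2+\zeta)s$ in the unsatisfiable case. An approximation scheme would distinguish the two cases.

**Placement.** Order the sites in a square spiral, so that any two of the first $p$ sites satisfy $(1+d)^2\le4p$. Place the MUs first, each together with its private BSs. Then place the banks in order, one BS per site. Every gain from bank $j$ has modulus at most $7/M_j$.

If $\alpha<4$, let all $M_j$ equal the least multiple $M$ of $m$ with $M\ge(J+1)^{\alpha/(4-\alpha)}$. Then $(1+d)^{\alpha/2}\le(4(J+1)M)^{\alpha/4}\le4M$. Thus (2) holds and the network has polynomial size, which proves NP-hardness.

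If $\alpha=4$, let $M_j=2^jm$. Bank $j$ lies among the first $2M_j$ sites, so its gains are at most $56(1+d)^{-2}$. The network has size $2^{O(\sqrt s)}=2^{o(s_0)}$. An approximation scheme would contradict ETH.

### B. Exponents $\alpha\le2$

It suffices to treat $\alpha=2$ and $\varepsilon=1$. Fix $t$, and take $A$ from Lemma 3. Pad it with zero rows to $m'$ rows, where $m'\in[m,4m)$ is a power of four. Let $H$ be a Hadamard matrix of order $m'$. The entries of $HA$ have modulus at most $2\Delta r$, and $\|HAx\|^2=m'\|Ax\|^2$.

Take a $w\times w$ array of square cells, each with $\ell=2\sqrt{m'}$ sites per side. Place in each cell a copy of the nodes of Appendix D, now with $m'$ row guards. Its $2q\nu+m'+1$ BSs fit on distinct sites. Put each guard at its private BS and each main MU at one of its sources. Eligibility stays within each copy.

Change only the gains from shared BSs to row guards. From cell $z'$ to cell $z$, let them be

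$$\frac{HA}{2\Delta r\,\ell\,(1+\|z-z'\|_\infty)}.$$

These gains are at most $(1+d)^{-1}$. Private gains equal $2$ and occur at distance zero. The remaining gains stay within a cell and are at most $8/\nu\le1/\ell$ for large $\nu$. Hence (2) holds.

In the satisfiable case, the solution of Appendix D can be used in every cell and still causes no interference. Its power is at most $5q\nu w^2$.

In the unsatisfiable case, suppose that $v\in\mathcal C_0$ has power at most $tq\nu w^2$. As before, at least half of the $qw^2$ main streams satisfy $\|Ax\|^2\ge c_0\nu/(rt)$. For every cell $z'$,

$$\sum_z(1+\|z-z'\|_\infty)^{-2}\ge\sum_{i=0}^{\lfloor w/2\rfloor}\frac{2i+1}{(1+i)^2}\ge\log(w/2).$$

Each of the $m'w^2$ row guards tolerates interference power at most $3$. Therefore

$$\frac{qw^2}2\cdot\frac{c_0\nu}{rt}\cdot\frac{\log(w/2)}{16\Delta^2r^2}\le3m'w^2\le12\Delta rq\nu w^2.$$

This fails for a sufficiently large $w$ depending only on $t$. The reduction is polynomial, so ratio $t/5$ is NP-hard for every fixed $t$. ∎
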